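# The Chained UCB Algorithm for Bandits with Controlled Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric bandits in which the chosen arm affects the next covariate. This is reinforcement learning on a metric space along a single trajectory, without resets, a simulator or a mixing assumption. We show that, when the bias function is bounded, control leaves the minimax exponent unchanged. For every smoothness $\beta>0$ and intrinsic dimension $d$, the Chained UCB algorithm has regret $\tilde O(n^{(\beta+d)/(2\beta+d)})$, which is optimal even for independent covariates. The algorithm does not need to know $d$. This closes the gap left by Ortner and Ryabko for undiscounted continuous problems, and also gives the optimal exponent for smooth episodic problems. With $S$ states, $A$ arms and bias span at most $H$, the regret is $\tilde O(H\sqrt{SAn})$ for every $n$, with no burn-in term. The main tool is an estimator which tracks the expectations of an adaptively chosen decreasing sequence of functions almost as accurately as those of one fixed function.

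## 1 Introduction

In a bandit problem with covariates, an agent observes side information, selects an arm and receives a reward which depends upon both. The nonparametric problem is well understood when the covariates are independent. For $\beta$-Hölder rewards in dimension $d$, the worst-case regret over $n$ rounds has exponent $(\beta+d)/(2\beta+d)$, and a margin condition lowers it (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013; Hu et al., 2022). Reeve, Mellor and Brown (2018) showed that, for Lipschitz rewards, a nearest neighbour algorithm attains these rates on a metric space without knowing its intrinsic dimension.

In many applications the covariates respond to the agent. A treatment changes the patient's next scan, and an advertisement changes the user's purchasing history. The problem then becomes a Markov decision process in which the agent seeks a high long-run average reward. It is natural to ask whether the bandit rate survives. Existing results leave this open in three respects.

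Firstly, there is a polynomial gap even for Lipschitz problems. Ortner and Ryabko (2012) obtained the exponent $(\beta+2d)/(2\beta+2d)$ for $\beta\le1$. On an interval with $\beta=1$ this is $3/4$, rather than $2/3$. Lakshmanan et al. (2015) approach $2/3$ on an interval when the transition densities are also very smooth in the next state. Kar and Singh (2025) obtained the exponent $1-1/(2d_{\mathcal X}+d_z+3)$, where $d_{\mathcal X}$ is the state dimension and $d_z$ a zooming dimension. The Lipschitz bandit exponent is known when the process is reset after episodes of fixed length (Sinclair et al., 2019; Cao and Krishnamurthy, 2020).

Secondly, for $\beta>1$ there is a gap even with resets. Maran et al. (2024) obtained the exponent $(\beta+2d)/(2\beta+2d)$. Vakili (2024) posed the corresponding question for kernel classes as an open problem.

Thirdly, discretising and applying a bound for finite problems does not close these gaps. Bounds with the optimal leading term $\sqrt{HSAn}$ (Zhang and Ji, 2019; Boone and Zhang, 2024) have additional terms at least quadratic in $S$. Such terms dominate at the optimal resolution when $d>\beta$. The bound of Wei et al. (2020) avoids them, but grows as $n^{2/3}$.

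These gaps have a common cause. The agent must estimate the expected next value of a function which was itself computed from the observed transitions. Reusing those transitions calls for a union bound over value functions, whilst discarding them leaves too small a sample.

We show that neither loss is necessary when the value functions decrease over time. We split their total decrease into logarithmically many increments over dyadic intervals, and estimate each increment using only transitions observed after it became known. Recent increments have few samples, but they are small on average, and the two effects balance at every scale. The resulting Chained UCB algorithm attains the bandit exponent for all $\beta$ and $d$. To our knowledge, it is the first to do so.

Estimating differences of value functions is an established means of variance reduction, both with a simulator (Sidford et al., 2018; Jin et al., 2024) and online (Zhang et al., 2020). Dyadic decompositions of time are familiar from continual counting (Dwork et al., 2010). The new ingredient is Lemma 3, which requires neither samples on demand nor an accurate reference function.

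## 2 Controlled covariates on a metric space

This section describes the model and its assumptions.

### 2.1 Notation

Let $(\mathcal X,\rho_{\mathcal X})$ be a complete separable metric space and $\mathcal A$ a countable metric space of arms. A continuum of arms may be replaced by a countable dense subset. We equip $\mathcal Z=\mathcal X\times\mathcal A$ with the maximum $\rho$ of the two metrics. Balls are closed, and a set is *$r$-separated* if its pairwise distances exceed $r$.

In round $t$ the agent observes $X_t$ and selects $a_t$. Write $Z_t=(X_t,a_t)$, and let $\mathcal F_t$ be generated by the history up to and including $Z_t$. Given $\mathcal F_t$, the reward $Y_t\in[0,1]$ and the next covariate $X_{t+1}$ have a fixed unknown joint law which depends only upon $Z_t$. The initial covariate is arbitrary. For bounded measurable $V$ we put
$$f(z)=\mathbb E[Y_t\mid Z_t=z],\qquad PV(z)=\mathbb E[V(X_{t+1})\mid Z_t=z].$$

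Fix $H\ge1$ and $\lambda\in(0,\infty]$. Let $\mathcal V$ be the set of measurable $\lambda$-Lipschitz functions $\mathcal X\to[0,H]$, where $\lambda=\infty$ imposes no continuity. Set $\epsilon_j=H2^{-j}$. Throughout, $n\ge2$ and $C$ denotes a universal constant which may change between lines.

### 2.2 Assumptions

**Assumption 1 (Span assumption).** There exist $g^*\in[0,1]$ and $v^*\in\mathcal V$ such that, for all $x\in\mathcal X$,
$$g^*+v^*(x)=\sup_{a\in\mathcal A}\{f(x,a)+Pv^*(x,a)\}.$$

This is the average-reward optimality equation, with gain $g^*$ and bias $v^*$. We define the regret and the gap function by
$$R_n=\sum_{t=1}^n(g^*-Y_t),\qquad \Delta(x,a)=g^*+v^*(x)-f(x,a)-Pv^*(x,a)\ge0 .$$
For independent and identically distributed covariates, Assumption 1 holds with $H=1$, $\lambda=\infty$ and $v^*=\sup_a f(\cdot,a)$. In that case $\mathbb E R_n$ is the usual expected bandit regret.

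**Assumption 2 (Smoothness assumption).** There are radii $r_1,r_2,\ldots\ge0$ and a $p$-dimensional linear space $\mathcal P$ of continuous functions on $\mathcal Z$, containing the constants, with the following property. On every ball of radius $r_j$, each of the functions $f$ and $PV$, $V\in\mathcal V$, is uniformly within $\epsilon_j$ of some element of $\mathcal P$.

We call the problem *$(\beta,L)$-smooth*, with $L\ge1$, if Assumption 2 holds with $r_j=(2^jL)^{-1/\beta}$. This includes the following cases.

- For $\beta\le1$, suppose that $f$ is $\beta$-Hölder and the transition law is $\beta$-Hölder in total variation, as in Ortner and Ryabko (2012). Take $p=1$ and $\lambda=\infty$.
- Suppose that $f$ and $v^*$ are Lipschitz and the transition law is Lipschitz in Wasserstein distance. Take $p=\beta=1$ and $\lambda<\infty$. The dynamics may be deterministic.
- For any $\beta>0$, suppose that $\mathcal Z\subseteq\mathbb R^D$ and that $f$ and all $PV/H$ lie in a fixed ball of $C^\beta$. Take $\mathcal P$ to be the polynomials of degree at most $\lfloor\beta\rfloor$.

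**Assumption 3 (Dimension assumption).** The covariates almost surely remain in a set $\mathcal X_0\subseteq\mathcal X$. There exist $C_d\ge1$ and $d\ge0$ such that, for all $r\in(0,1]$, every $r$-separated subset of $\mathcal X_0\times\mathcal A$ has at most $C_dr^{-d}$ elements.

For independent covariates and $A$ arms, the lower bound on the mass of balls used by Reeve et al. implies Assumption 3, with $C_d$ proportional to $A$.

The algorithm is given $n,H,\lambda,\mathcal P$ and the radii. It is not given $\mathcal X_0$, $C_d$ or $d$.

## 3 The Chained UCB algorithm

The algorithm proceeds in phases. Each phase tests a guess $g$ for the gain and maintains a pointwise non-increasing sequence $V_t\in\mathcal V$. All cells and estimates are discarded when a phase ends.

### 3.1 Cells

Let $J=\lceil\log_2n\rceil$. At scale $0$ there is a single cell, the *root* $\mathcal Z$. Cells at scales $1,\ldots,J$ are created as required, each with a counter which starts at zero.

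Having chosen $Z_t$, we examine $j=1,2,\ldots$ in turn.

1. If no cell of scale $j$ contains $Z_t$, we create one with centre $Z_t$. It consists of the ball $B(Z_t,r_j)$, less all earlier cells of that scale.
2. If the scale-$j$ cell containing $Z_t$ has counter below $4^j$, we increase its counter by one, set $j(t)=j$ and stop.

The procedure stops because $4^J>n$. We *assign* round $t$ to the cell of scale $j(t)-1$ which contains $Z_t$. Thus rounds are assigned only to the root or to cells whose counters are full.

### 3.2 Local confidence bounds

Fix a cell $c$ of scale $j$, and write $\epsilon=\epsilon_j$ and $\iota=11p\log n$. Let $\mathcal P_c$ be the space of bounded restrictions to $c$ of elements of $\mathcal P$, with the supremum norm. Let $\mathcal Q_c$ be an $\epsilon$-net of its ball of radius $3H$, contained in that ball. The usual volume bound allows us to take $|\mathcal Q_c|\le(1+6H/\epsilon)^p\le(14n)^p$.

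Given $m\ge0$ observations $(z_k,y_k)\in c\times[0,H]$, put
$$b=3\Big(H\iota\sum_k y_k\Big)^{1/2}+4H\iota+3\epsilon m .$$
We call $q\in\mathcal Q_c$ *plausible* if
$$\sum_k \operatorname{sgn}\big(q(z_k)-q'(z_k)\big)\,\big(q(z_k)-y_k\big)\le b\qquad\text{for all }q'\in\mathcal Q_c. \tag{1}$$
This is a test of Scheffé type (Devroye and Lugosi, 2001). The *lower bound* computed from the observations is
$$\ell(z)=\max\Big\{0,\ \min_{q\text{ plausible}}q(z)-3\epsilon\Big\},$$
with $\ell=0$ if no element is plausible.

### 3.3 The chained index

Let $t_1<t_2<\cdots$ be the rounds assigned to $c$. Write $z_i=Z_{t_i}$ and $W_i=V_{t_i}$, with $W_0\equiv H$. For $u\ge1$, let $w(u)$ be the largest power of two dividing $u$. Define
$$F_u=W_{u-w(u)}-W_u\ge0,\qquad \mathcal D(i)=\{u\ge1:\ u\le i<u+w(u)\}.$$
The elements of $\mathcal D(i)$ are $i$ and the positive integers obtained by successively deleting its lowest non-zero binary digit. Hence
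$$W_i=H-\sum_{u\in\mathcal D(i)}F_u. \tag{2}$$

The cell maintains the following *streams* of lower bounds.

- Stream $0$ has target $1-f$. For $i\ge1$, its bound $\ell_0^i$ is computed from $(z_k,1-Y_{t_k})$, $1\le k<i$.
- Stream $u\ge1$ has target $PF_u$. For $u\le i<u+w(u)$, its bound $\ell_u^i$ is computed from $(z_k,F_u(X_{t_k+1}))$, $u\le k<i$.

Note that $F_u$ is known before any of the transitions used to estimate $PF_u$. Once $i$ rounds have been assigned to $c$, its index is
$$U_c^i=H+1-\ell_0^i-\sum_{u\in\mathcal D(i)}\ell_u^i,\qquad U_c^0\equiv H+1. \tag{3}$$
Let $U_t(z)$ be the smallest index at $z$, at the start of round $t$, amongst the cells containing $z$.

### 3.4 The algorithm and its regret

Let $\omega=6H\sqrt{n\log n}$. For $\lambda<\infty$, let $\Pi V(x)=\inf_{x'}\{V(x')+\lambda\rho_{\mathcal X}(x,x')\}$ be the largest $\lambda$-Lipschitz minorant of $V$. This infimum is universally measurable in the history, which suffices below. For $\lambda=\infty$, let $\Pi$ be the identity.

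> **Algorithm 1: Chained UCB**
>
> Start with $[g_-,g_+]=[0,1]$, and repeat the following phase until $n$ rounds have been played.
>
> 1. Set $\delta=g_+-g_-$. If $\delta>1/n$, take $g=(g_-+g_+)/2$. Otherwise take $g=g_-$ and omit tests (a) and (e).
> 2. Reset the cells and set the value function equal to $H$.
> 3. In each round $t$:
>
>    (a) If $\sup_aU_t(X_t,a)<g$, set $g_+=g$ and begin a new phase in this round.
>
>    (b) Choose $a_t$ with $U_t(X_t,a_t)\ge\sup_aU_t(X_t,a)-1/n$.
>
>    (c) Assign the round to its cell, thereby obtaining $U_{t+1}$, and set
>    $$V_{t+1}=\Pi\Big(\min\big\{V_t,\ (\sup_aU_{t+1}(\cdot,a)-g)_+\big\}\Big).$$
>
>    (d) Observe $Y_t$ and $X_{t+1}$.
>
>    (e) If the sum of $Y_s-g+\delta/4$ over the phase so far exceeds $\omega$, set $g_-=g-\delta/4$ and end the phase.

The index $U_c^i$ does not use the outcome of round $t_i$. Consequently $U_{t+1}$ and $V_{t+1}$ are $\mathcal F_t$-measurable. Test (a) cannot be triggered in the first round of a phase, since the index is then $H+1$.

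**Theorem 1.** *Suppose that Assumptions 1 and 3 hold and that the problem is $(\beta,L)$-smooth. With probability at least $1-1/n$, Chained UCB satisfies*
$$R_n\le C\,p^2H\log^4 n\cdot n\left(\frac{C_d\,L^{d/\beta}}{n}\right)^{\frac{\beta}{2\beta+d}}.$$

Theorem 1 is deduced from Theorem 3 in Appendix A. Its dependence upon $n$ is minimax optimal up to logarithmic factors (Appendix D). Since $R_n\le n$, the bound also holds in expectation after adding one, and the doubling trick then removes the need to know $n$. When $\lambda=\infty$, unknown values of $H$ and $L$ may be replaced by $\log n$ for all sufficiently large $n$.

**Theorem 2.** *Suppose that there are $S$ states and $A$ arms, and that Assumption 1 holds. Run Chained UCB with $p=1$, $\lambda=\infty$ and $r_j=0$. For every $n\ge2$, with probability at least $1-1/n$,*
$$R_n\le C\,H\sqrt{SAn}\,\log^4n .$$

The proof is also in Appendix A. The dependence upon $SAn$ matches the lower bound of Jaksch et al. (2010), up to logarithmic factors. The dependence upon $H$ is larger by a factor $\sqrt H$.

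## 4 Regret analysis

Both theorems follow from a bound which counts only nearly optimal pairs, in the manner of Slivkins (2014). Let $\mathcal X_0$ be any set in which the covariates almost surely remain. Given $\Lambda\ge1$, let $N_j(\Lambda)$ be the largest size of an $r_j$-separated subset of $\mathcal X_0\times\mathcal A$ whose points lie within distance $r_j$ of $\{\Delta\le\Lambda\epsilon_j\}$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. There is a universal constant $C$ such that, with $\Lambda=Cp^2\log^3n$, the following holds with probability at least $1-1/n$. For all integers $m\ge0$,*
$$R_n\le C\,p^2H\log^4n\cdot\Big(n2^{-m}+\sum_{j=1}^m2^jN_j(\Lambda)+\sqrt n\Big).$$

The proof has two parts. We first bound the total error of the index within a cell (Lemma 3). We then bound the regret of a phase in terms of these errors (Proposition 1).

We require two preliminary lemmas. In each, $\epsilon=\epsilon_j$, where $j$ is the scale of the cell. Let
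$$\psi(x)=\min\{x,\sqrt{H\iota x}\},$$
which is increasing, concave and subadditive on $[0,\infty)$.

**Lemma 1.** *With probability at least $1-1/(2n)$, every stream $u$ of every cell $c$ in every phase has the following properties. Let $h$ be its target and $\bar h=\sup_ch$.*

1. *All of its lower bounds satisfy $0\le\ell_u^i\le h$ on $c$.*
2. *If $I$ consists of the first $m$ indices of the stream, and $z_{i+1}$ exists for each $i\in I$, then*
$$\sum_{i\in I}(h-\ell_u^i)(z_{i+1})\le Cp\log n\cdot\big(\psi(m\bar h)+\epsilon m\big).$$

*Proof.* See Appendix B. ∎

**Lemma 2.** *Let $G_1,\ldots,G_k\ge0$ be differences of elements of $\mathcal V$, with $\sum_iG_i\le M$ pointwise. Then for every cell $c$,*
$$\sum_{i=1}^k\sup_cPG_i\le2pM+6p\epsilon k.$$

*Proof.* See Appendix C. ∎

Write $e_t=U_t(Z_t)-f(Z_t)-PV_{t+1}(Z_t)$. Here and below, $V_{t+1}$ is the function computed in step (c) of round $t$, even if that round ends a phase. The next lemma is the central estimate.

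**Lemma 3.** *On the event of Lemma 1, we have $U_c^i\ge f+PW_i$ on $c$ for all $c$ and $i$. Moreover, if $N\ge1$ rounds are assigned to $c$, then*
$$\sum_{i=1}^Ne_{t_i}\le\kappa\,(H\sqrt N+\epsilon N),\qquad\text{where }\kappa=Cp^2\log^3n.$$

*Proof.* By (2) and (3),
$$U_c^i-f-PW_i=(1-f-\ell_0^i)+\sum_{u\in\mathcal D(i)}(PF_u-\ell_u^i), \tag{4}$$
where we set $\ell_0^0=0$. Each term is non-negative, which proves the first claim. For $t=t_{i+1}$ we also have
$$e_t\le(U_c^i-f-PW_i)(z_{i+1})+P(W_i-V_{t+1})(z_{i+1}). \tag{5}$$
We sum over $0\le i<N$ and treat the contributions separately.

Each one-step decrease $V_s-V_{s+1}$ is counted in at most two of the functions $W_i-V_{t_{i+1}+1}$. These functions therefore sum to at most $2H$. By Lemma 2, the last term of (5) contributes at most $4pH+6p\epsilon N$.

By Lemma 1, stream $0$ contributes at most $1+Cp\log n\,(\sqrt{H\iota N}+\epsilon N)$.

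Now fix a power of two $w$, and consider the streams $1\le u<N$ with $w(u)=w$. Suppose there are $k\ge1$ of them. Then $kw\le N$, and each is used at most $w$ times. The intervals $(u-w,u]$ are disjoint, so monotonicity gives $\sum_uF_u\le H$. With $\bar h_u=\sup_cPF_u$, Lemma 2 yields
$$\sum_u\bar h_u\le2pH+6p\epsilon k.$$
By concavity and subadditivity,
$$\begin{aligned}
\sum_u\psi(w\bar h_u)&\le k\,\psi\Big(\frac{2pHw}{k}+6p\epsilon w\Big)\\
&\le H\sqrt{2p\iota kw}+6p\epsilon kw\\
&\le H\sqrt{2p\iota N}+6p\epsilon N .
\end{aligned}$$
By Lemma 1, these streams contribute at most $Cp\log n\,(H\sqrt{p\iota N}+p\epsilon N)$. This bound does not depend upon $w$. There are at most $J$ values of $w$, and $\iota=11p\log n$, so the result follows. ∎

Next consider the martingale differences
$$f(Z_t)+PV(Z_t)-Y_t-V(X_{t+1}),$$
first with $V=V_{t+1}$ and then with $V=v^*$. Both choices are $\mathcal F_t$-measurable, and each difference has conditional range at most $2H$. By the Azuma–Hoeffding inequality, a sum over a fixed interval exceeds $4H\sqrt{n\log n}$ in absolute value with probability at most $2n^{-8}$.

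Let $\mathcal G$ be the event that this happens for no interval and neither choice of $V$, and that the conclusion of Lemma 1 holds. A union bound gives $\mathbb P(\mathcal G)\ge1-1/n$. On $\mathcal G$, telescoping $v^*$ shows that every interval $I$ of rounds satisfies
$$\Big|\sum_{t\in I}(g^*-Y_t)-\sum_{t\in I}\Delta(Z_t)\Big|\le\omega. \tag{6}$$

**Proposition 1.** *On $\mathcal G$, we have $g^*\in[g_-,g_+]$ throughout. Moreover, if $I$ is the set of rounds played in a phase, then*
$$\sum_{t\in I}(g^*-Y_t)\le21\kappa\sum_{t\in I}\epsilon_{j(t)}+6\omega.$$

*Proof.* We first check the two tests. Suppose that $g\le g^*$. We claim that throughout the phase
$$V_t\ge v^*\qquad\text{and}\qquad\sup_aU_t(\cdot,a)-g\ge v^*.$$
Both hold initially. If they hold up to round $t$, then Lemma 3 gives $U_{t+1}\ge f+Pv^*$. Assumption 1 then gives the second inequality at $t+1$. The first follows because $\Pi$ is monotone and fixes $v^*$. As $v^*\ge0$, test (a) can be triggered only if $g>g^*$.

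By (6), the total reward over any $\tau$ consecutive rounds is at most $\tau g^*+\omega$. Thus test (e) can be triggered only if $g^*>g-\delta/4$. This proves that $g^*\in[g_-,g_+]$ throughout.

In every round played, $\sup_aU_t(X_t,a)\ge g$. This is enforced by test (a), or follows from $g\le g^*$ when that test is omitted. The definition of $V_t$ therefore gives $V_t(X_t)\le U_t(Z_t)+1/n-g$, that is,
$$g-f(Z_t)\le e_t+PV_{t+1}(Z_t)-V_t(X_t)+1/n.$$
We sum over the phase and apply the martingale bound. The remaining values $V_{t+1}(X_{t+1})-V_t(X_t)$ telescope to a non-positive number, since the phase starts from the constant $H$. Hence
$$B:=\sum_{t\in I}(g-Y_t)\le\sum_{t\in I}e_t+\omega. \tag{7}$$

Let $E=\sum_{t\in I}\epsilon_{j(t)}$. For each cell $c$, let $\epsilon_c$ be the accuracy at its scale and $N_c$ the number of rounds assigned to it. By Lemma 3,
$$\sum_{t\in I}e_t\le\kappa\sum_{c:\,N_c\ge1}\Big(\frac{H^2}{\epsilon_c}+2\epsilon_cN_c\Big).$$
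We have $\sum_c\epsilon_cN_c=2E$. A cell of scale $j\ge1$ with $N_c\ge1$ has a full counter, and the rounds which filled it contribute $4^j\epsilon_j=H^2/\epsilon_j$ to $E$. These sets of rounds are disjoint for distinct cells. For the root, $H^2/\epsilon_0=H\le2E$, since the first round of the phase has $j(t)=1$. Thus (7) gives $B\le7\kappa E+\omega$.

The regret of the phase is $B+(g^*-g)|I|$. If $\delta\le1/n$, this is at most $B+1$. Otherwise test (e) was not triggered before the last round, so $\delta|I|/4-B\le\omega+1$. Since $g^*-g\le\delta/2$, the regret is at most $3B+2\omega+2$. Either case gives the stated bound. ∎

*Proof of Theorem 3.* We work on $\mathcal G$ and take $\Lambda=42\kappa$. By (6) and Proposition 1, each phase satisfies
$$\sum_{t\in I}\Delta(Z_t)\le\frac\Lambda2\sum_{t\in I}\epsilon_{j(t)}+7\omega.$$
As in the self-bounding argument of Zimmert and Seldin (2021), we double this inequality and subtract $\sum_t\Delta(Z_t)$ from both sides:
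$$\begin{aligned}
\sum_{t\in I}\Delta(Z_t)&\le\sum_{t\in I}\big(\Lambda\epsilon_{j(t)}-\Delta(Z_t)\big)+14\omega\\
&\le\Lambda\sum_{t\in I}\epsilon_{j(t)}\mathbf 1\{\Delta(Z_t)\le\Lambda\epsilon_{j(t)}\}+14\omega .
\end{aligned}$$
The centres at scale $j$ are $r_j$-separated, so at most $N_j(\Lambda)$ of those cells meet $\{\Delta\le\Lambda\epsilon_j\}$. Each contains $Z_t$ for at most $4^j$ rounds with $j(t)=j$. Treating the scales $j\le m$ and $j>m$ separately, and using (6) again, we bound the regret of the phase by
$$\Lambda H\Big(n2^{-m}+\sum_{j=1}^m2^jN_j(\Lambda)\Big)+15\omega.$$
Each completed phase multiplies $\delta$ by at most $3/4$, so there are at most $C\log n$ phases. Summing over them completes the proof. ∎

## 5 Further consequences

**Episodic problems.** Consider $K$ episodes of length $T$, whose initial states are drawn independently from a fixed law. Include the step $s\in\{1,\ldots,T\}$ in the covariate, placing distinct steps at distance at least two, and let step $T$ lead to a new initial state.

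Let $V_s^*$ be the optimal episodic value functions. The optimality equation holds with
$$g^*=\mathbb E[V_1^*(X_1)]/T,\qquad v^*(x,s)=V_s^*(x)+(s-1)g^*\in[0,T].$$
Thus $H=T$, and $\mathbb ER_{KT}$ is the expected episodic regret. Suppose that every step is $(\beta,L)$-smooth with $\lambda=\infty$ and satisfies Assumption 3. Applying Theorem 1 with $TC_d$ in place of $C_d$ gives
$$\mathbb ER_{KT}=\tilde O\big(T^2K^{(\beta+d)/(2\beta+d)}\big).$$

**Matérn kernels.** Suppose that $\mathcal Z\subseteq[0,1]^d$, and that $f$ and all $PV/H$ have uniformly bounded norm in the Matérn space of order $\nu$. That space is the Sobolev space $W^{\nu+d/2,2}$, which embeds in $B^\nu_{\infty,\infty}$. Elements of a ball in the latter space are approximated on balls of radius $r$, to within $O(r^\nu)$, by polynomials of degree at most $\lfloor\nu\rfloor$ (Triebel, 1992).

Theorem 1 therefore gives the exponent $(\nu+d)/(2\nu+d)$, with or without episodes. This is the exponent in the lower bound of Scarlett et al. (2017) for Matérn bandits on $[0,1]^d$. For this family of kernels, it gives the growth in the number of episodes sought by Vakili (2024).

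**Zooming dimension.** Suppose that $\mathcal Z\subseteq\mathbb R^D$, that Assumption 1 holds and that the problem is $(\beta,L)$-smooth. Suppose also that, for every $r>0$, the set $\{\Delta\le HLr^\beta\}$ is covered by $O(1+r^{-d_z})$ balls of radius $r$.

Take $r=\Lambda^{1/\beta}r_j$. A ball of radius $2r$ contains at most $(5\Lambda^{1/\beta})^D$ points of an $r_j$-separated set, so $N_j(\Lambda)=\tilde O(r_j^{-d_z})$. Theorem 3 then gives
$$R_n=\tilde O\big(n^{(\beta+d_z)/(2\beta+d_z)}\big)$$
with probability at least $1-1/n$, without knowledge of $d_z$.

## 6 Discussion

We have shown that smooth reinforcement learning with bounded bias has the same minimax exponent as the bandit problem with independent covariates. As in the work of Reeve et al., the rate is attained without prior knowledge of the intrinsic dimension. The dependence between value functions and past transitions costs only logarithmic factors, provided that the value functions decrease.

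Several questions remain. The dependence upon $H$ and the logarithmic factors have not been optimised. Theorem 3 benefits from arms with large gaps, but it counts optimal pairs and so does not recover the faster bandit rates available under a margin condition. The smoothness is an input, and there are known obstacles to adapting to it even without control (Locatelli and Carpentier, 2018; Gur et al., 2022). Finally, we require $PV$ to be smooth for all $V\in\mathcal V$. We do not know whether the same exponent is attainable without resets when only $f+Pv^*$ is smooth.

## References

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.

T. Cao and A. Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. *NeurIPS*, 2020.

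L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

Y. Gur, A. Momeni and S. Wager. Smoothness-adaptive contextual bandits. *Operations Research*, 2022.

Y. Hu, N. Kallus and X. Mao. Smooth contextual bandits: bridging the parametric and nondifferentiable regret regimes. *Operations Research*, 2022.

T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Truncated variance reduced value iteration. *NeurIPS*, 2024.

A. Kar and R. Singh. Provably adaptive average reward reinforcement learning for metric spaces. *UAI*, 2025.

K. Lakshmanan, R. Ortner and D. Ryabko. Improved regret bounds for undiscounted continuous reinforcement learning. *ICML*, 2015.

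Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.

D. Maran, A. M. Metelli, M. Papini and M. Restelli. Local linearity: the key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*, 2024.

R. Ortner and D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. *NIPS*, 2012.

V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. *Annals of Statistics*, 2013.

H. W. J. Reeve, J. Mellor and G. Brown. The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates. *ALT*, 2018.

P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.

J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

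A. Sidford, M. Wang, X. Wu and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*, 2018.

S. Sinclair, S. Banerjee and C. L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. *POMACS*, 2019.

A. Slivkins. Contextual bandits with similarity information. *JMLR*, 2014.

H. Triebel. *Theory of Function Spaces II*. Birkhäuser, 1992.

S. Vakili. Open problem: order optimal regret bounds for kernel-based reinforcement learning. *COLT*, 2024.

C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma and R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*, 2020.

Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*, 2019.

Z. Zhang, Y. Zhou and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.

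J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. Proof of Theorems 1 and 2

In both cases $N_j(\Lambda)\le M2^{j\gamma}$ with $M\ge1$. For Theorem 1 we take $M=C_dL^{d/\beta}$ and $\gamma=d/\beta$. For Theorem 2, Assumption 2 holds because the balls are singletons, and we take $M=SA$ and $\gamma=0$.

If $n<M$, both bounds follow from $R_n\le n$. Otherwise choose $m\ge0$ with
$$2^m\le(n/M)^{1/(2+\gamma)}<2^{m+1}.$$
Then
$$n2^{-m}+\sum_{j=1}^m2^jN_j(\Lambda)+\sqrt n\le n2^{-m}+2M2^{m(1+\gamma)}+\sqrt n\le5n\Big(\frac Mn\Big)^{1/(2+\gamma)}.$$
Substituting into Theorem 3 proves both results. ∎

## Appendix B. Concentration inequalities

*Proof of Lemma 1.* Stream $u\ge1$ begins in round $t_u$, and stream $0$ begins in round $t_1$. Thus at most two streams begin in any round $t$. Fix one of them and condition on $\mathcal F_t$. This fixes its cell, its net and its target $h$.

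The target takes values in $[0,H]$. By Assumption 2 it is within $2\epsilon$ of an element of $\mathcal P_c$; for the root this is trivial. That element has norm at most $3H$, so we may fix $q^*\in\mathcal Q_c$ with $\sup_c|h-q^*|\le3\epsilon$.

Whether a subsequent round $s\ge t$ supplies an observation to the stream is $\mathcal F_s$-measurable. If it supplies $(z,y)$, then $y\in[0,H]$ and $\mathbb E[y\mid\mathcal F_s]=h(z)$.

Fix $\zeta\in(0,1/2]$ and a measurable function $\sigma:c\to\{-1,0,1\}$. We apply the inequality $e^{x-x^2}\le1+x$, valid for $x\ge-1/2$, at $x=-\zeta\sigma(z)y/H$. Since $x^2\le\zeta^2y/H$, we obtain
$$\mathbb E\Big[\exp\Big(\frac\zeta H\big\{\sigma(z)(h(z)-y)-\zeta y\big\}\Big)\,\Big|\,\mathcal F_s\Big]\le1.$$
By Ville's inequality, with probability at least $1-e^{-\iota}$ every initial segment of the observations satisfies
$$\sum_k\sigma(z_k)(h(z_k)-y_k)\le\zeta\sum_ky_k+\frac{H\iota}\zeta. \tag{8}$$

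We take a union bound over the streams, over $\zeta\in\{2^{-1},\ldots,2^{-J}\}$, and over the functions $\sigma\equiv-1$ and $\sigma=\operatorname{sgn}(q^*-q')$ for $q'\in\mathcal Q_c$. The total failure probability is at most
$$2nJ\big((14n)^p+1\big)n^{-11p}\le\frac1{2n}.$$
For the rest of the proof, suppose that all of these inequalities hold.

Write $\Sigma=\sum_ky_k\le nH$. If $\Sigma\le4H\iota$, then $\zeta=1/2$ makes the right side of (8) at most $4H\iota$. Otherwise some permitted $\zeta$ lies between $\frac12\sqrt{H\iota/\Sigma}$ and $\sqrt{H\iota/\Sigma}$, and makes it at most $3\sqrt{H\iota\Sigma}$. Hence $q^*$ is always plausible, which proves part 1.

For part 2, relabel the indices of the stream as $1,\ldots,m$. Thus $\ell^i$ uses the observations at $z_1,\ldots,z_{i-1}$. Taking $\sigma\equiv-1$ and $\zeta=1/2$ in (8) gives $\Sigma\le2m\bar h+4H\iota$. All the thresholds used in (1) are therefore at most
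$$\bar b=3\sqrt{2H\iota m\bar h}+10H\iota+3\epsilon m.$$

Let $q_i$ be a plausible function attaining the minimum in the definition of $\ell^i(z_{i+1})$. Then
$$(h-\ell^i)(z_{i+1})\le|(q^*-q_i)(z_{i+1})|+6\epsilon.$$
Adding (1) for the pairs $(q_i,q^*)$ and $(q^*,q_i)$ gives $\sum_{k<i}|(q^*-q_i)(z_k)|\le2\bar b$. Since $\|q^*-q_i\|_\infty\le6H$, it follows that
$$\|q^*-q_i\|_\infty+\sum_{k=2}^{i}|(q^*-q_i)(z_k)|\le2\bar b+12H.$$
We apply Lemma 4 below to the points $z_2,\ldots,z_{m+1}$. As $m+1\le n$,
$$\begin{aligned}
\sum_{i=1}^m(h-\ell^i)(z_{i+1})&\le7p(2\bar b+12H)\log n+6\epsilon m\\
&\le Cp\log n\,\Big(\sqrt{H\iota m\bar h}+H\iota+\epsilon m\Big).
\end{aligned}$$
If $m\bar h\ge H\iota$, this is the required bound. Otherwise we use $\ell^i\ge0$ to bound the sum by $m\bar h=\psi(m\bar h)$. ∎

## Appendix C. Local approximation lemmas

The following is an $\ell_1$ counterpart of the elliptical potential lemma; see Liu et al. (2022) for related bounds.

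**Lemma 4.** *Given $z_1,\ldots,z_m\in c$, define norms on $\mathcal P_c$ by*
$$\|q\|_{(i)}=\|q\|_\infty+\sum_{k<i}|q(z_k)|,$$
*and let $\alpha_i=\max\{|q(z_i)|:\|q\|_{(i)}\le1\}$. Then $\sum_{i=1}^m\alpha_i\le7p\log(m+1)$.*

*Proof.* Let $I_i=\int_{\mathcal P_c}e^{-\|q\|_{(i)}}\,dq$. Since $\|q\|_{(m+1)}\le(m+1)\|q\|_{(1)}$, we have $I_{m+1}\ge(m+1)^{-p}I_1$.

Let $Q$ have density $e^{-\|q\|_{(i)}}/I_i$, and choose $q_0$ with $\|q_0\|_{(i)}\le1$ and $q_0(z_i)=\alpha_i$. The slab $\Gamma=\{q:|q(z_i)|<\alpha_i/2\}$ and its translates $\Gamma\pm q_0$ are pairwise disjoint. Translation by $\pm q_0$ changes the density by a factor of at most $e$. Hence $\mathbb P(Q\in\Gamma)\le e/(e+2)$. Since $\alpha_i\le1$,
$$\frac{I_{i+1}}{I_i}=\mathbb E\,e^{-|Q(z_i)|}\le1-\frac{2}{e+2}\big(1-e^{-\alpha_i/2}\big)\le e^{-\alpha_i/7}.$$
Multiplying over $i$ proves the lemma. ∎

*Proof of Lemma 2.* We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $\phi:c\to\mathbb R^{p'}$, with $p'\le p$, list a basis of $\mathcal P_c$. The supremum of $|\det(\phi(z_1),\ldots,\phi(z_{p'}))|$ over points of $c$ is positive and finite. Choose points at which at least half of this supremum is attained.

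By Cramer's rule, every $\phi(z)$ is a linear combination of the $\phi(z_l)$ with coefficients in $[-2,2]$. Thus $\|q\|_\infty\le2\sum_l|q(z_l)|$ for all $q\in\mathcal P_c$.

Each $PG_i$ is non-negative and within $2\epsilon$ of an element of $\mathcal P_c$. Hence
$$\sup_cPG_i\le2\epsilon+2\sum_{l=1}^{p'}\big(PG_i(z_l)+2\epsilon\big)\le2\sum_{l=1}^{p'}PG_i(z_l)+6p\epsilon.$$
Summing over $i$ and using $\sum_iPG_i(z_l)\le M$ completes the proof. ∎

## Appendix D. The minimax lower bound

The exponent in Theorem 1 is already necessary for independent covariates. This is known (Rigollet and Zeevi, 2010; Hu et al., 2022), and we include the standard argument for completeness.

**Proposition 2.** *Let $\mathcal X=[0,1]^d$, with two arms at distance two, and let $\mathcal P$ consist of the polynomials in $x$ of degree at most $\lfloor\beta\rfloor$. There is $c_0=c_0(\beta,d)>0$ with the following property. For every $n$ and every policy, some $(\beta,1)$-smooth problem satisfying Assumption 1 with $H=1$ and $\lambda=\infty$ has*
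$$\mathbb ER_n\ge c_0\,n^{(\beta+d)/(2\beta+d)}.$$

*Proof.* Let $k=\lceil n^{1/(2\beta+d)}\rceil$ and divide $\mathcal X$ into $k^d$ equal cubes with centres $x_i$. Draw the covariates independently and uniformly from these centres, so that every $PV$ is constant.

Fix a smooth function $\chi$ supported in $(-1/2,1/2)^d$, with $0\le\chi\le\chi(0)=1$. Given signs $\sigma_i\in\{-1,1\}$, take Bernoulli rewards with means
$$f(x,1)=\tfrac12,\qquad f(x,2)=\tfrac12+\eta\sum_i\sigma_i\chi\big(k(x-x_i)\big),\qquad\eta=c_1k^{-\beta}.$$
By Taylor's theorem, the problem is $(\beta,1)$-smooth for sufficiently small $c_1=c_1(\beta,d)\le1/7$.

Condition on $X_t=x_i$. The laws of the preceding history under the two values of $\sigma_i$ have Kullback–Leibler divergence at most
$$22nk^{-d}\eta^2\le22c_1^2\le\tfrac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over the signs, the policy therefore selects the inferior arm with probability at least $1/4$ in every round. Hence some choice of signs gives $\mathbb ER_n\ge n\eta/4$, as required. ∎
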